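# On the limits of combining local confidence envelopes

Claude

*Autonomous unpublished manuscript*

Périer, Blanchard and Durand (2026) merge local confidence envelopes, given on a forest of regions, into one envelope computable in polynomial time. We study how far their construction can be improved in the worst case over strongly coherent local envelopes. Suppose that the forest has depth $H\ge2$ and that the optimal combination bounds the false discovery proportion of a set by $q$. Their bound can be as large as $1-(1-q)/H$. Among polynomial-time rules that evaluate the local envelopes on sets, this is best possible if and only if $q\ge1/2$, and we give a uniform improvement that attains $(eq)^{1/H}$. If a rule may also request local bounds on weighted false discoveries, the optimal value is exactly $q^{1/H}$. Beating our lower bounds takes exponentially many evaluations, and is NP-hard when the local envelopes are given as programs. The same $H$-th root separates coherence from strong coherence, and we find the exact gap at depth two.

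## 1 Introduction

### 1.1 Motivations

When hypotheses are organized in a hierarchy, one can run a closed testing procedure in each region and merge the conclusions. The best merged bound is the strongly coherent one. Périer et al. (2026) replace it by a tractable envelope $\tilde V$. They do not quantify the loss, nor how much of it another tractable envelope could recover.

We address both questions for arbitrary strongly coherent local envelopes on a forest of depth $H$. Suppose that the strongly coherent combination certifies a false discovery proportion (FDP) of at most $q$. The table gives what other methods certify in the worst case.

| Method | Certified FDP |
|---|---|
| The envelope $\tilde V$ | $1-(1-q)/H$ |
| Best polynomial-time rule using bounds on sets, $q\ge1/2$ | $1-(1-q)/H$ |
| The same, $q<1/2$ | in $[(9q/8)^{1/H},(eq)^{1/H}]$, and below $1-(1-q)/H$ |
| Best polynomial-time rule using weighted bounds | $q^{1/H}$ |
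| Coherent closure of $\tilde V$, $q<1/2$ | in $[(9q/8)^{1/H},(eq)^{1/H}]$ |

None of these values depends on the number of hypotheses. To be sure of certifying an FDP of $\gamma$ efficiently, one needs local conclusions that logically imply an FDP of order $\gamma^H$, and this is enough. The lower bounds do not concern special classes of local envelopes, such as top-$k$ envelopes (Remark 17).

### 1.2 Model and notations

The hypotheses are indexed by $[m]=\{1,\dots,m\}$, and $\mathcal H_0$ is the set of true nulls. For a vector $w$, we write $w(X)=\sum_{i\in X}w_i$. An $\alpha$-confidence envelope on $R\subseteq[m]$ is a data-dependent function $\hat V$ such that, under every distribution of the model,
$$\mathbb P\big(\forall X\subseteq R,\ |X\cap\mathcal H_0|\le\hat V(X)\big)\ge1-\alpha .$$

We fix $\alpha\in(0,1)$ and an integer $H\ge2$. The regions $(R_k)_{k\in\mathcal K}$ are distinct nonempty subsets of $[m]$, any two of which are nested or disjoint. The depth of a region is the number of regions containing it, itself included, and is at most $H$. The perfect binary tree of depth $H$ has $K=2^H-1$ regions, and its $2^{H-1}$ leaves split $[m]$ into equal parts.

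Each region carries an $\alpha_k$-confidence envelope $\hat V_k$, with $\sum_k\alpha_k\le\alpha$. **Throughout, the local envelopes are strongly coherent.** This means that
$$\hat V_k(X)=\max_{A\in\mathcal A_k}|A\cap X|,\qquad X\subseteq R_k,$$
for a nonempty family $\mathcal A_k$ of subsets of $R_k$ that is hereditary (closed under taking subsets). An *input* consists of the regions and one realization of the local envelopes. We put
$$\mathcal A=\{A\subseteq[m]:\ \forall k,\ A\cap R_k\in\mathcal A_k\},\qquad V^*(S)=\max_{A\in\mathcal A}|A\cap S| .$$
A union bound gives $\mathbb P(\mathcal H_0\in\mathcal A)\ge1-\alpha$. Hence any upper bound on $V^*$ is an $\alpha$-confidence envelope.

## 2 Literature review

### 2.1 Coherence and strong coherence

Goeman et al. (2021) call an envelope coherent when their interpolation leaves it unchanged. By their Lemma 3, this amounts to being nondecreasing and subadditive. Xu et al. (2024) iterate this interpolation to combine local procedures.

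Périer et al. (2026) and, independently, Tran et al. (2026) show that coherent envelopes can still be improved. They prove that closed testing corresponds to strong coherence, called perfect coherence by Tran et al.; see also Clerico et al. (2026). The function $V^*$ is the optimal joint error rate (JER) bound of Blanchard et al. (2020), applied to all the local conclusions.

Interpolation is known to be lossless when the sets carrying a bound form a forest (Durand et al., 2020) or have a totally unimodular incidence matrix (Tran et al., 2026). These results do not cover our setting, where every subset of every region carries a bound. For unrestricted envelopes the loss can be almost total: $X\mapsto\lceil|X|/2\rceil$ is coherent, yet it implies that there is at most one true null.

### 2.2 The envelope from Périer et al. (2026)

This section measures the loss of the envelope from Section 4.1 of Périer et al. (2026),
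$$\tilde V(S)=\min_{Q\subseteq\mathcal K}\Big(\sum_{k\in Q}\hat V_k(S\cap R_k)+\Big|S\setminus\bigcup_{k\in Q}R_k\Big|\Big).\tag{1}$$
It satisfies $\tilde V\ge V^*$ and is computed by a recursion on the forest. Its *coherent closure*, which is $\mathrm{op}_{\rm DBNR}(\tilde V)$ in their notation, is
$$V^{\rm coh}(S)=\min\Big\{\sum_j\tilde V(X_j):\ S\subseteq\bigcup_jX_j\Big\}.$$
This is the largest coherent function below $\tilde V$. No iteration of the interpolation of Goeman et al. (2021), started from $\tilde V$, goes below it.

**Definition 1.** A bound $W$, defined for every input, has *guarantee $\gamma$ at $q$* if, for every input and every $S$,
$$V^*(S)\le q|S|\quad\Longrightarrow\quad W(S)\le\gamma|S| .$$

Call $A$ *$h$-compatible* if $A\cap R_k\in\mathcal A_k$ for every region of depth $h$. Thus $A\in\mathcal A$ if and only if $A$ is $h$-compatible for all $h$. Let $r_h(X)$ be the largest size of an $h$-compatible subset of $X$, and let
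$$d(X)=\max_h\big(|X|-r_h(X)\big).$$
The regions of depth $h$ are disjoint, so $r_h$ is the term of (1) in which $Q$ consists of these regions.

**Lemma 2.**

1. For every $h$, we have $V^*\le V^{\rm coh}\le\tilde V\le r_h$.
2. An $h$-compatible set $\pi_h(X)\subseteq X$ of size $r_h(X)$ can be found with $|X|+1$ evaluations of $r_h$.
3. For every $X$, we have $|X|-V^*(X)\le H\,d(X)$.

*Proof.* The function $V^*$ is nondecreasing, subadditive and at most $\tilde V$, so $V^*\le V^{\rm coh}$. The other inequalities of item 1 follow from the definitions.

For item 2, scan $X$ and delete each element whose deletion leaves $r_h$ unchanged. The final set $Y$ satisfies $r_h(Y)=r_h(X)$. An element of $Y$ outside a largest $h$-compatible subset of $Y$ would have been deleted, so $Y$ is $h$-compatible.

Item 3 follows from $\bigcap_h\pi_h(X)\in\mathcal A$. ∎

**Proposition 3.** The least guarantee of $\tilde V$ at $q\in(0,1)$ is
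$$G_H(q)=1-\frac{1-q}{H}.$$

*Proof.* By Lemma 2, $\tilde V(S)\le|S|-d(S)\le|S|-(|S|-V^*(S))/H$.

For the converse, we may assume by continuity that $q$ is rational. In each leaf of the perfect binary tree, choose $H$ disjoint sets, each holding a fraction $(1-q)/H$ of the leaf. A region of depth $h$ declares false exactly the $h$-th set of each of its leaves. Then $V^*([m])=qm$ and $\hat V_k(R_k)=G_H(q)|R_k|$ for all $k$. Hence $\tilde V([m])\ge G_H(q)m$. ∎

### 2.3 Discussion on computational lower bounds

Blanchard et al. (2020) show that computing a JER bound exactly is NP-hard. Our question is about approximation, when each local envelope is easy to evaluate.

We borrow several ideas from combinatorial optimization. Hiding a random set from value queries is standard for maxima of additive functions (Mirrokni et al., 2008; Dobzinski et al., 2010). Turning such a bound into a complexity statement through list decoding is due to Dobzinski and Vondrák (2012). Proposition 8 uses independent rounding, as is usual for conjunctions (Trevisan, 1998).

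## 3 Combination rules and their guarantees

### 3.1 Combination rules

This section defines the methods to which $\tilde V$ is compared and states the main result. Like the interpolation operators of Périer et al. (2026), these methods see the envelopes but not the data.

**Definition 4.** A *set call* returns $\hat V_k(X)$ for a chosen $k$ and $X\subseteq R_k$. A *weighted call* returns
$$\hat V_k(w)=\max_{A\in\mathcal A_k}w(A)$$
for a chosen $k$ and a nonnegative rational vector $w$ on $R_k$. A *combination rule* receives the regions and a set $S$, makes calls adaptively, and returns a bound for $S$. It is *valid* if it yields an $\alpha$-confidence envelope for every model and all local envelopes as in Section 1.2.

A weighted call bounds the total weight of the true nulls in a region. A set call is the case $w=\mathbf 1_X$.

Let $\Gamma^{\rm set}_H(q)$ be the infimum of the guarantees at $q$ of valid deterministic polynomial-time rules using set calls. Define $\Gamma^{\rm wt}_H(q)$ likewise with weighted calls. Let $\Gamma^{\rm coh}_H(q)$ be the least guarantee of $V^{\rm coh}$. Finally, put
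$$L_H(q)=\begin{cases}G_H(q)&\text{if }q\ge1/2,\\[2pt] \big(1-\tfrac1{2H}\big)(2q)^{1/H}&\text{if }q\le1/2.\end{cases}$$
For $q\le1/2$ we have $L_H(q)\ge(9q/8)^{1/H}$, because $(1-\frac1{2H})^H$ increases with $H$.

**Theorem 5.** Let $H\ge2$ and $q\in(0,1)$.

1. With weighted calls, $\Gamma^{\rm wt}_H(q)=q^{1/H}$.
2. With set calls,
$$L_H(q)\le\Gamma^{\rm set}_H(q)\le\min\Big\{(eq)^{1/H},\ G_H(q)-\frac{(1-2q)_+}{H^3}\Big\}.$$
In particular, the guarantee of $\tilde V$ is optimal if and only if $q\ge1/2$.
3. For the coherent closure, $L_H(q)\le\Gamma^{\rm coh}_H(q)\le\min\{(eq)^{1/H},G_H(q)\}$. At depth two,
$$\Gamma^{\rm coh}_2(q)=\min_{j\in\{1,2,\dots\}}\Big(\frac1j+\frac{(j-1)q}2\Big).\tag{2}$$

The upper bounds follow from Propositions 3, 6, 7 and 8. The lower bounds follow from Proposition 11 and Theorem 14. Formula (2) is proved in Appendix B.

### 3.2 A uniform improvement of Périer et al. (2026)

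The idea is to filter $S$ through the depths one after the other. What survives belongs to $\mathcal A$, so it is small. Some depth must therefore discard a large share of the set it receives. We bound that set using that depth, remove it, and start again.

Formally, put $A_0=S$ and $A_h=\pi_h(A_{h-1})$ for $1\le h\le H$. If $A_1=\varnothing$, set $W(S)=0$. Otherwise, among the $h\in\{2,\dots,H\}$ with $A_{h-1}\ne\varnothing$, choose one minimizing $|A_h|/|A_{h-1}|$, and set
$$W(S)=\min\big\{|A_1|,\ |A_h|+W(S\setminus A_{h-1})\big\}.\tag{3}$$
The recursion has at most $|S|$ steps and uses $O(H|S|^2)$ evaluations of the functions $r_h$.

**Proposition 6.** We have $W\ge V^{\rm coh}$, and $W$ has guarantee $(eq)^{1/H}$ at every $q\in(0,1)$.

*Proof.* We have $|A_1|=r_1(S)$ and $|A_h|=r_h(A_{h-1})$. The first claim follows by induction from Lemma 2 and the subadditivity of $V^{\rm coh}$.

Fix a real $v>0$ and put
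$$\Phi(t)=\int_0^t(u/v)^{1/(H-1)}\,du=\frac{H-1}{H}\,\frac{t^{H/(H-1)}}{v^{1/(H-1)}} .$$
We show by induction on $|S|$ that $V^*(S)\le v$ implies $\Phi(W(S))\le|S|$.

Let $t=W(S)$. We may assume $t>0$. Since $A_H\in\mathcal A$, we have $|A_H|\le v$, and (3) gives $|A_1|\ge t$. By the choice of $h$,
$$\frac{|A_h|}{|A_{h-1}|}\le\Big(\frac{|A_H|}{|A_1|}\Big)^{1/(H-1)}\le\Big(\frac vt\Big)^{1/(H-1)} .$$
This also holds when $A_H=\varnothing$, because the smallest ratio is then zero.

Let $t'=W(S\setminus A_{h-1})$. By (3), $t-t'\le|A_h|$, so
$$\Phi(t)-\Phi(t')\le|A_h|\,(t/v)^{1/(H-1)}\le|A_{h-1}| .$$
The induction hypothesis gives $\Phi(t')\le|S|-|A_{h-1}|$, and the claim follows.

Taking $v=q|S|$, we obtain $(W(S)/|S|)^H\le(\frac H{H-1})^{H-1}q\le eq$. ∎

This guarantee beats $G_H(q)$ for small $q$. A second bound, which averages over overlapping sets, covers the whole range $q<1/2$. Put $P=S\setminus\bigcap_h\pi_h(S)$ and
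$$D=\frac1H\Big(d(P)+\sum_{h=1}^Hd(\pi_h(S))\Big),\qquad W'(S)=|S|-\big\lceil\max\{d(S),D\}\big\rceil .$$

**Proposition 7.** We have $W'\ge V^*$, and $W'$ has guarantee $G_H(q)-(1-2q)/H^3$ at every $q\in(0,1/2)$.

*Proof.* Let $A\in\mathcal A$. Then $d(X)\le|X\setminus A|$ for all $X$. Each element of $S$ lies in at most $H$ of the sets $P,\pi_1(S),\dots,\pi_H(S)$. Hence $D\le|S\setminus A|$, and $W'\ge V^*$.

Write $n=|S|$ and $v=V^*(S)$. Given $h$, pick $h'\ne h$. The set
$$\pi_{h'}(\pi_h(S))\cap\bigcap_{g\ne h,h'}\pi_g(S)$$
belongs to $\mathcal A$. Counting the elements it misses gives $n-v\le(H-1)d(S)+d(\pi_h(S))$.

Moreover $|P|\ge n-v$, because $S\setminus P\in\mathcal A$. Lemma 2 then gives $d(P)\ge(|P|-v)/H\ge(n-2v)/H$. Therefore
$$\max\{d(S),D\}\ge\frac{(H-1)d(S)+D}{H}\ge\frac{n-v}{H}+\frac{n-2v}{H^3}.$$
It remains to use $v\le qn$. ∎

The envelope $\min\{\tilde V,W,W'\}$ is thus a uniform improvement of $\tilde V$. It attains the upper bound in Theorem 5(2) for all $q$ at once.

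### 3.3 Using weighted calls

Let $\mathcal C_k$ be the convex hull of the indicator vectors of the members of $\mathcal A_k$. Define
$$V^{\rm frac}(S)=\big\lfloor\max\{x(S):\ x\in[0,1]^m,\ x|_{R_k}\in\mathcal C_k\text{ for all }k\}\big\rfloor .$$

**Proposition 8.** We have $V^{\rm frac}\ge V^*$. This bound is computable in polynomial time with weighted calls, and has guarantee $q^{1/H}$ at every $q\in(0,1)$.

*Proof.* The indicator of any $A\in\mathcal A$ is feasible, so $V^{\rm frac}\ge V^*$.

To maximize a linear form over $\mathcal C_k$, replace its negative coefficients by zero. Then set the other coefficients to zero one at a time, whenever this leaves the value of the weighted call unchanged. As in Lemma 2, the remaining support is an optimal member of $\mathcal A_k$.

For rational polytopes of polynomial facet complexity, linear optimization and separation are polynomial-time equivalent (Grötschel et al., 1988, Theorem 6.4.9). We can thus separate over each $\mathcal C_k$, hence over the feasible polytope, and therefore optimize over it.

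Let $x$ be optimal. Draw independent random sets $A_k\in\mathcal A_k$ with $\mathbb P(i\in A_k)=x_i$ for $i\in R_k$. The set of $i\in S$ that belong to $A_k$ for every region $R_k\ni i$ is in $\mathcal A$. Each $i$ lies in at most $H$ regions, so Jensen's inequality gives
$$V^*(S)\ge\sum_{i\in S}x_i^H\ge|S|\,\big(x(S)/|S|\big)^H .\qquad∎$$

## 4 Lower bounds

### 4.1 Fractional configurations of true nulls

This section builds inputs for which every member of $\mathcal A$ is small, although a large fractional configuration satisfies all the local bounds.

**Definition 9.** A *pattern* consists of a finite set $E$, nonempty hereditary families $\mathcal B_1,\dots,\mathcal B_H$ on $E$, and a rational vector $x\in[0,1]^E$ such that
$$x(X)\le\max_{B\in\mathcal B_h}|B\cap X|\qquad\text{for all }h\text{ and all }X\subseteq E.\tag{4}$$
Its parameters are $q_0=\max\{|B|:B\in\bigcap_h\mathcal B_h\}/|E|$ and $\gamma_0=x(E)/|E|$.

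The *grid pattern* with integers $1\le a\le s$ has $E=[s]^H$ and $x\equiv a/s$. A set belongs to $\mathcal B_h$ if its $h$-th coordinate takes at most $a$ values. Choosing these values uniformly gives a random member of $\mathcal B_h$ that contains each point with probability $a/s$. This proves (4). The parameters are $\gamma_0=a/s$ and $q_0=\gamma_0^H$.

**Lemma 10.** Let $q\in(0,1)$ and $0<\gamma<L_H(q)$. There is a pattern with $q_0<q$ and $\gamma<\gamma_0<1$. If $\gamma<q^{1/H}$, it can be taken to be a grid pattern.

*Proof.* If $\gamma<q^{1/H}$, choose $a/s\in(\gamma,q^{1/H})$. For the general claim, since $L_H$ is continuous, it suffices to approach every point $(q',L_H(q'))$ with $0<q'<1$ by the parameters of patterns.

*The case $q'\ge1/2$.* Let $E$ be the disjoint union of $Z,P_1,\dots,P_H,F$, where $|Z|=Ht$, $|P_h|=t$ and $|F|=f$. Define
$$\mathcal B_h=\big\{B:\ \lfloor|B\cap Z|/H\rfloor+|B\cap P_h|\le t\big\}.$$
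Let $x=1-1/H$ on $Z$ and $x=1$ elsewhere.

Any $X$ becomes a member of $\mathcal B_h$ after deleting $\min\{|X\cap P_h|,\lfloor|X\cap Z|/H\rfloor\}$ elements of $X\cap P_h$. At least $|X|-|X\cap Z|/H=x(X)$ elements remain, which proves (4).

The set $Z\cup F$ belongs to every $\mathcal B_h$. Conversely, summing the $H$ constraints shows that a common member has at most $Ht+f+H-1$ elements. Let $t\to\infty$ with $(Ht+f)/(2Ht+f)\to q'$. Then $q_0\to q'$ and
$$\gamma_0=1-\frac t{2Ht+f}\longrightarrow G_H(q').$$

*The case $q'<1/2$.* From a pattern on $E$, we build one on $[s]^H\times E$. Write $B_z\subseteq E$ for the fibre of $B$ above $z\in[s]^H$. A set $B$ belongs to the $h$-th new family if every $B_z$ is in $\mathcal B_h$ and if $z_h$ takes at most $a$ values over the nonempty fibres. The new vector equals $(a/s)x$ on every fibre.

To check (4) for a set $X$, choose the $a$ values uniformly, and keep a largest member of $\mathcal B_h$ inside each selected fibre $X_z$. The expected size is at least $(a/s)\sum_zx(X_z)$.

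A common member of the new families has at most $a^H$ nonempty fibres. The new parameters are therefore $((a/s)^Hq_0,\ (a/s)\gamma_0)$. It remains to let $(q_0,\gamma_0)\to(\frac12,1-\frac1{2H})$ and $a/s\to(2q')^{1/H}$. ∎

A pattern defines an input on the perfect binary tree. Each leaf consists of $M$ disjoint copies of $E$, so that $m=2^{H-1}M|E|$. For a region of depth $h$, let $\mathcal A_k^0$ consist of the subsets of $R_k$ whose trace on every copy belongs to $\mathcal B_h$. We extend $x$ to $[m]$ by repeating it on every copy. Summing (4) over the copies gives
$$x(X)\le\max_{A\in\mathcal A_k^0}|A\cap X|,\qquad X\subseteq R_k.\tag{5}$$

**Proposition 11.** For the input $(\mathcal A_k^0)_k$, we have $V^*([m])=q_0m$ and $V^{\rm coh}([m])\ge\gamma_0m$. Consequently $\Gamma^{\rm coh}_H\ge L_H$.

*Proof.* The value of $V^*$ is obtained copy by copy. By (5) and $0\le x\le1$, every term of (1) is at least $x(S)$. Summing over any cover of $[m]$ gives $V^{\rm coh}([m])\ge x([m])=\gamma_0m$. The last claim follows from Lemma 10. ∎

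**Example 12.** Take the tree with 32 leaves used in the simulations of Périer et al. (2026), so that $H=6$. Put 64 hypotheses in each leaf, indexed by $\{0,1\}^6$. Whenever two hypotheses of a leaf differ in coordinate $h$, the region of depth $h$ containing them concludes that at least one is false. For nulls of the form $\theta_i=0$, this is the conclusion obtained by rejecting $\theta_i=\theta_j$. This input comes from the grid pattern with $a=1$ and $s=2$. For $S=[m]$, strong coherence certifies an FDP of $1/64$, while the coherent closure certifies only $1/2$.

### 4.2 A lower bound on the number of calls

We now hide a large set of possible true nulls behind the fractional configuration. Fix $q\in(0,1)$ and one of the following settings:

- **(S)** set calls, with $0<\gamma<L_H(q)$;
- **(W)** weighted calls, with $0<\gamma<q^{1/H}$.

Take the pattern of Lemma 10, which is a grid in setting (W). Choose a rational $\eta>0$ with $q_0+K\eta\le q$, and put
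$$\ell=\lfloor\eta m\rfloor,\qquad\delta=(1-\gamma_0)\eta/2 .$$
We take $M$ large enough that $\ell\ge\eta m/2$. Note that $\ell\le m/K\le|R_k|$ for every $k$.

The *base input* is defined as follows: $\mathcal A_k$ consists of the unions of a member of $\mathcal A_k^0$ with at most $\ell$ elements of $R_k$. Deleting these exceptional elements for every region shows that
$$V^*([m])\le q_0m+K\ell\le qm.\tag{6}$$

**Lemma 13.** For every call $(k,w)$ to the base input that the setting allows, one can compute in polynomial time a vector $u\in[0,1]^m$ such that, for all $T\subseteq[m]$,
$$w(T\cap R_k)>\hat V_k(w)\quad\Longrightarrow\quad u(T)>\langle u,x\rangle+\delta m .$$

*Proof.* In setting (S), let $w=\mathbf 1_X$. By (5), $\hat V_k(X)\ge\min\{|X|,x(X)+\ell\}$. Since $|T\cap X|\le|X|$, the vector $u=\mathbf 1_X$ works.

In setting (W), let $I$ consist of $\ell$ elements of $R_k$ with the largest weights, and let $\theta$ be the least weight in $I$. If $\theta=0$, then $\hat V_k(w)=w(R_k)$ and the implication is vacuous.

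Otherwise, put $u_i=\min\{w_i/\theta,1\}$ on $R_k$ and $u_i=0$ elsewhere, and let $\Delta=w(I)-\ell\theta$. Then
$$w(R_k)=\Delta+\theta\,u(R_k),\qquad w(T\cap R_k)\le\Delta+\theta\,u(T).$$
The grid provides a random member of $\mathcal A_k^0$ that contains each element with probability $\gamma_0$. Its union with $I$ belongs to $\mathcal A_k$. Taking expectations,
$$\hat V_k(w)\ge\gamma_0w(R_k)+(1-\gamma_0)w(I)=\Delta+\theta\big(\langle u,x\rangle+(1-\gamma_0)\ell\big).$$
The two displays give the result, because $(1-\gamma_0)\ell\ge\delta m$. ∎

**Theorem 14.** In setting (S) or (W), there is $c=c(H,q,\gamma)>0$ with the following property. Consider any valid rule, possibly randomized and with unlimited running time, that makes at most $N$ calls. On the base input, for which $V^*([m])\le qm$, its output for $S=[m]$ satisfies
$$\mathbb P(\text{output}\le\gamma m)\le\alpha+(N+1)e^{-cm}.$$

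*Proof.* For $T\subseteq[m]$, add all subsets of $T\cap R_k$ to $\mathcal A_k$, for every $k$. The resulting local envelopes are strongly coherent, and they answer a call by
$$\hat V_k^T(w)=\max\{\hat V_k(w),\ w(T\cap R_k)\}.$$

Consider independent $p$-values that are uniform under the null and arbitrary otherwise. Use the local envelopes $\hat V_k^{T(p)}$ with $T(p)=\{i:p_i>0\}$. They cover with probability one, since $\mathcal H_0\subseteq T(p)$ almost surely. When $\mathcal H_0=T$ and the other $p$-values are zero, the input is $(\hat V^T_k)_k$ almost surely. By validity, for every $T$, the output on this input is less than $|T|$ with probability at most $\alpha$.

Now draw $T$ by including each $i$ independently with probability $x_i$, independently of the rule's random seed. Given the seed, the calls made on the base input are fixed. By Lemma 13 and Hoeffding's inequality, each of them has the same answer on $(\hat V_k^T)_k$, except with probability at most $e^{-2\delta^2m}$. The two runs therefore coincide, except with probability at most $Ne^{-2\delta^2m}$.

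Hoeffding's inequality also gives $\mathbb P(|T|\le\gamma m)\le e^{-2(\gamma_0-\gamma)^2m}$. Outside these three exceptional events, the output on the base input is at least $|T|>\gamma m$. We take $c=2\min\{\delta,\gamma_0-\gamma\}^2$. ∎

For polynomial $N$ and large $m$, the bound is less than one. A deterministic rule then returns more than $\gamma m$. This proves the lower bounds in Theorem 5(1) and 5(2).

### 4.3 Local envelopes with a known description

The same limits hold when the algorithm can read the code of the local envelopes.

**Theorem 15.** Consider setting (S) or (W). To each Boolean formula $\Psi$ one can associate an input on the perfect binary tree of depth $H$, with $m$ polynomial in the size of $\Psi$, such that:

1. one fixed algorithm, given $\Psi$, builds the tree and answers every allowed call in polynomial time;
2. $V^*([m])\le qm$ if $\Psi$ is unsatisfiable, and $V^*([m])>\gamma m$ otherwise.

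Hence, unless $\mathrm P=\mathrm{NP}$, no upper bound on $V^*$ computed in polynomial time from these programs has guarantee $\gamma$ at $q$.

The exponent $1/H$ also remains optimal for explicit local reference families. Recall that a reference family lists pairs $(R,\zeta)$. Its JER envelope is the strongly coherent envelope of the sets $A$ satisfying $|A\cap R|\le\zeta$ for each listed pair.

**Proposition 16.** Let $\beta>1/H$. Unless $\mathrm P=\mathrm{NP}$, there are arbitrarily small $q$ at which no polynomial-time upper bound on $V^*$ has guarantee $q^\beta$. This holds even when each $\hat V_k$ is given by an explicit reference family with sets of size at most two, and weighted calls take polynomial time.

Both proofs are in Appendix A.

**Remark 17.** The DKW and Bretagnolle local envelopes simulated by Périer et al. (2026) come from nested reference families, so they are rank functions of matroids. The $H$-th root does not occur for such inputs. Indeed, take an inclusion-maximal $A\subseteq S$ in $\mathcal A$. Its spans for $r_1,\dots,r_H$ cover $S$, so
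$$V^{\rm coh}(S)\le H|A|\le HV^*(S).$$
This is the classical greedy argument (Korte and Hausmann, 1978).

## 5 Conclusion

For arbitrary strongly coherent local envelopes on a forest of depth $H$, an efficient combination loses an $H$-th root of the certified FDP in the worst case, and so does coherent interpolation. With set calls, the guarantee of Périer et al. (2026) is optimal exactly when $q\ge1/2$. With weighted calls, the optimal guarantee is $q^{1/H}$ for every $q$.

For $q<1/2$, we have not determined $\Gamma_H^{\rm set}(q)$ exactly, nor $\Gamma_H^{\rm coh}(q)$ when $H\ge3$. Their $H$-th powers lie between $9q/8$ and $eq$.

## A Deferred proofs

### A.1 Proof of Theorem 15

We use the following result of Guruswami and Sudan (1999). Let $p$ be prime, $1\le\nu<p$ and $\Lambda\subseteq\mathbb F_p^2$. The polynomials of degree at most $\nu$ whose graph contains more than $\sqrt{\nu|\Lambda|}$ points of $\Lambda$ can be listed in deterministic time polynomial in $p$.

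*The input.* Let $\Psi$ have $\nu$ variables. Let $p$ be the least prime exceeding both $16\nu/\delta^4$ and $\max\{2/\eta,1/(\gamma_0-\gamma)\}$, so that $p=O(\nu)$. Take the base input with $M=p^3$.

Index the hypotheses by $(j,t,b,c)$, where $j$ specifies a leaf and a point of $E$, and $(t,b,c)\in\mathbb F_p^3$ specifies the copy. The vector $x$ depends only on $j$. Put $\bar x_j=\lfloor px_j\rfloor/p$, and identify $\mathbb F_p$ with $\{0,\dots,p-1\}$. For $y\in\{0,1\}^\nu$, define
$$f_y(t)=\sum_{i=1}^\nu y_it^i,\qquad T_y=\big\{(j,t,b,c):\ (bf_y(t)+c\bmod p)<p\bar x_j\big\}.$$
Then $|T_y|=p^3\sum_j\bar x_j\ge(\gamma_0-1/p)m>\gamma m$.

For every satisfying assignment $y$ and every $k$, add all subsets of $T_y\cap R_k$ to $\mathcal A_k$. If $\Psi$ is unsatisfiable, nothing is added and (6) holds. Otherwise some $T_y$ belongs to $\mathcal A$. This proves item 2.

*Answering a call.* The answer to $(k,w)$ is the maximum of the base value $\hat V_k(w)$ and the numbers $w(T_y\cap R_k)$ over satisfying $y$. The copies have constant size. The base value is therefore computed by dynamic programming over the copies, keeping track of the number of exceptional elements used.

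By Lemma 13, it remains to list all $y$ such that
$$u(T_y)>\langle u,x\rangle+\delta m.\tag{7}$$
Give $(j,b,c)$ the uniform distribution. For $t,z\in\mathbb F_p$, put
$$g_z(j,b,c)=\mathbf 1\{(bz+c\bmod p)<p\bar x_j\}-\bar x_j,\qquad\varphi_t(z)=\mathbb E\big[u_{(j,t,b,c)}\,g_z(j,b,c)\big].$$
For $z\ne z'$, the pair $(bz+c,bz'+c)$ is uniform on $\mathbb F_p^2$. The functions $g_z$ are thus orthogonal, and their norms are at most one. Bessel's inequality gives $\sum_z\varphi_t(z)^2\le1$ for each $t$. Hence the set
$$\Lambda=\{(t,z):\varphi_t(z)\ge\delta/2\}$$
has at most $4p/\delta^2$ points. It is computable in polynomial time.

If $y$ satisfies (7), then, since $\bar x\le x$,
$$\frac1p\sum_t\varphi_t(f_y(t))=\frac{u(T_y)-\langle u,\bar x\rangle}{m}>\delta .$$
As $\varphi_t\le1$, the graph of $f_y$ contains more than $\delta p/2$ points of $\Lambda$. The choice of $p$ ensures that $\delta p/2\ge\sqrt{\nu|\Lambda|}$. So $f_y$ appears in the list of Guruswami and Sudan.

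We keep the listed polynomials that encode a satisfying assignment and evaluate $w(T_y\cap R_k)$ for each. This proves item 1.

Finally, an upper bound on $V^*$ with guarantee $\gamma$ at $q$ is at most $\gamma m$ on $[m]$ exactly when $\Psi$ is unsatisfiable. ∎

### A.2 Proof of Proposition 16

Consider systems of constraints, each involving $H$ distinct variables over an alphabet of size $R$. Let $\varepsilon>0$ and let $R$ be large enough. By Theorem 1.4 of Minzer and Zheng (2025), it is NP-hard to distinguish between:

- *yes-instances*, where some assignment satisfies at least half of the constraints;
- *no-instances*, where every assignment satisfies a fraction at most $R^{-(1-\varepsilon)(H-1)}$.

Choose $\varepsilon$ such that $\kappa=1+\varepsilon(H-1)<\beta H$. The last fraction then equals $R^{\kappa-H}$. Put $q=(H/R)^H$.

Take an instance with $C$ constraints. As in Feige et al. (1996), create one element for each constraint and each $H$-tuple of labels satisfying it. A uniformly random assignment shows that a no-instance has at most $CR^\kappa$ elements. We may therefore assume that there are at most $n=C\lceil R^\kappa\rceil$ elements, since otherwise the answer is yes. Add dummy elements to obtain a set $E$ of size $n$.

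The $h$-th reference family on $E$ gives $\zeta=0$ to each dummy element. It gives $\zeta=1$ to each pair of elements that have the same $h$-th variable and assign it different labels. A weighted call is answered by choosing, for each variable, the label of largest total weight.

Put one copy of $E$ in each leaf of the perfect binary tree. A region of depth $h$ uses the $h$-th family in each of its leaves. Then $V^*([m])/m=v/n$, where $v$ is the largest size of a subset of $E$ satisfying all $H$ families.

For a yes-instance, the elements agreeing with a good assignment form such a subset. Hence $v/n\ge R^{-\kappa}/4$, which exceeds $q^\beta$ for large $R$.

Conversely, such a subset defines $H$ partial assignments, one for each position, and has at most one element per constraint. Let each variable independently take its label from a uniformly chosen one of these assignments, with an arbitrary label where it is undefined. Each represented constraint is satisfied with probability at least $H^{-H}$. For a no-instance, this gives $v\le H^HCR^{\kappa-H}\le qn$.

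An upper bound on $V^*$ with guarantee $q^\beta$ at $q$ therefore separates the two cases. ∎

## B The exact gap between coherence and strong coherence at depth two

We prove (2). Throughout, $H=2$.

*Upper bound.* Let $v=V^*(S)$, $S_0=S$ and $S_{i+1}=S_i\setminus\pi_1(S_i)$. By (3),
$$|\pi_1(S_i)|\ge W(S_i),\qquad W(S_{i+1})\ge W(S_i)-v .$$
The sets $\pi_1(S_i)$ are disjoint. Hence, for every integer $j\ge1$,
$$|S|\ge\sum_{i=0}^{j-1}\big(W(S)-iv\big)\ge j\,V^{\rm coh}(S)-\frac{j(j-1)}2\,v .$$
This is the upper bound in (2). It also holds for the polynomial-time envelope $W$.

*Lower bound.* Put
$$\tau(S)=\min_{X\subseteq S}\big(r_1(X)+r_2(S\setminus X)\big).$$
This function is nondecreasing and subadditive, because $r_1$ and $r_2$ are. It satisfies $\tau(X)\le|X|$, and $\tau(X)\le\hat V_k(X)$ for $X\subseteq R_k$. By (1), $\tau\le\tilde V$, and so $\tau\le V^{\rm coh}$.

We use the triangular arrangement familiar from partitions of graphs into cliques and stable sets. A *triangle of order $i$* consists of $i$ disjoint rows of lengths $1,\dots,i$. Depth one allows the subsets contained in a single row. Depth two allows the subsets with at most one element per row.

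On a triangle, $V^*=1$. If $r_1(X)=a$, then each of the $i-a$ rows longer than $a$ meets the complement of $X$. Hence $\tau\ge i$, with equality for $X=\varnothing$.

Fix $j\ge2$. The triangles of orders $j-1$ and $j$ both satisfy
$$|S|=j\,\tau(S)-\frac{j(j-1)}2\,V^*(S).\tag{8}$$
Fill the two leaves with identical disjoint unions of such triangles, and impose the constraints triangle by triangle. Both $\tau$ and $V^*$ add over the triangles, so (8) holds for $S=[m]$.

By varying the proportions of the two orders, $q=V^*([m])/m$ takes every rational value in $[\frac2{j(j+1)},\frac2{j(j-1)}]$. For these inputs,
$$\frac{V^{\rm coh}([m])}m\ge\frac1j+\frac{(j-1)q}2 .$$
These intervals cover $(0,1]$. Since $\Gamma_2^{\rm coh}$ is nondecreasing and the right side of (2) is continuous, (2) follows for every $q\in(0,1)$. ∎
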